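# Generic Identification and Estimation of Finite-Rank Conditional Copulas from Discrete Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two responses take $a+1$ and $b+1$ values, Sklar's theorem determines their conditional copula at only $ab$ interior points. We study conditional copulas whose Karhunen–Loève expansion has $K\ge1$ terms, with mean, principal components and scores all unknown. A Baire-generic smooth model with $p$ covariates is identified among smooth families of rank at most $K$, on the whole region swept by the conditional margins, if and only if $p\ge3$, $\min(a,b)\ge2$ and $K<ab$. Suppose further that each margin has at least two parameters varying in a nondegenerate way, and that the scores vary fully at fixed margins. Then identification is Lipschitz stable for generic components. In this setting, under Hölder smoothness, we construct an estimator that selects $K$ consistently and attains the optimal uniform rate on compact sets away from degenerate covariate values. Observing the latent continuous responses would not improve this rate. An undersmoothed version converges weakly to a Gaussian process.

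**Keywords.** conditional copula process; Karhunen–Loève expansion; discrete responses; identifiability; minimax rate; weak convergence.

## 1. Introduction

Let $(Y_1,Y_2)$ be a pair of responses and let $X$ be a covariate with support $\mathcal X=[0,1]^p$. The conditional form of Sklar's theorem [10] provides copulas $C_x$ such that
$$\mathbb P(Y_1\le y_1,Y_2\le y_2\mid X=x)=C_x\big(F_{1x}(y_1),F_{2x}(y_2)\big),$$
where $F_{1x},F_{2x}$ are the conditional margins. For continuous margins $C_x$ is unique, and kernel estimators of it were studied in [7, 14]. Djaloud and Seck [4] proposed to treat $C_X$ as a random function and to keep finitely many terms of its Karhunen–Loève expansion:
$$C_x(u,v)=\bar C(u,v)+\sum_{k=1}^K\alpha_k(x)\varphi_k(u,v).\tag{1}$$
Here $\bar C=\mathbb E\,C_X$ is the partial copula. The case $K=0$ is known as the simplifying assumption. Their analysis assumes continuous margins and takes the trajectories $C_{X_i}$ as inputs.

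Suppose instead that $Y_1\in\{0,\dots,a\}$ and $Y_2\in\{0,\dots,b\}$, as when continuous latent variables with conditional copula $C_x$ are recorded on ordinal scales. Put $u_i(x)=\mathbb P(Y_1<i\mid X=x)$ and $v_j(x)=\mathbb P(Y_2<j\mid X=x)$. Besides the margins, the conditional law of the responses contains only the numbers
$$H_{ij}(x)=\mathbb P(Y_1<i,\,Y_2<j\mid X=x)=C_x\big(u_i(x),v_j(x)\big),\qquad 1\le i\le a,\ 1\le j\le b.\tag{2}$$
The resulting non-uniqueness is a central objection to copula models for discrete data [5, 6].

Two remedies have been studied. The first is to specify a parametric family. Nasri and Rémillard [9] give identification conditions in that case and show that the family can have at most $ab$ parameters. The second is to assume that $C_x=C$ does not depend on $x$. Yang, Frees and Zhang [15] observe that (2) then reveals $C$ on the swept region
$$S=\{(u_i(x),v_j(x)):\ x\in\mathcal X,\ i\le a,\ j\le b\},$$
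and they estimate it nonparametrically. Neither remedy covers a copula of unknown form that changes with the covariate.

We show that the structure (1) can cover this case. For $K\ge1$, each equation in (2) mixes unknown functions of $x$ with unknown functions of $(u,v)$, and the point of evaluation itself depends on $x$. Our results are as follows.

1. A generic smooth model determines every $C_x$ on all of $S$, among smooth families of rank at most $K$, exactly when $p\ge3$, $\min(a,b)\ge2$ and $K<ab$ (Theorem 3.1). For example, two five-point scales and three covariates generically identify up to 15 unknown components.
2. Under hypotheses (H.1) on the margins and (H.2) on the scores, identification is Lipschitz stable for generic components when $K<ab$. The competing copulas need not be smooth (Proposition 4.1 and Theorem 4.1). The hypotheses allow location–scale ordinal margins and negative binomial margins.
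3. In this stable case, and under Hölder smoothness, discreteness costs nothing in the uniform rate of estimation on compact sets away from degenerate covariate values (Propositions 5.1 and 5.2). We also obtain a Gaussian limit (Theorem 5.1).

Several ideas are borrowed. The need for $K+1$ observed entries is familiar from subspace identification in finite dimension [11], where the coordinate projections of the subspace are given. Finite rank is used for partially observed curves in [3]. Lemma 3.1 adapts the counting of Taylor coefficients associated with Hilbert's thirteenth problem [8]. The Appendix uses the compactness argument for sum spaces in additive models [1], and the interior ball argument from unique continuation.

Section 2 describes the model and Section 3 proves the identification theorem. Section 4 treats stability and Section 5 estimation. The longer part of the stability proof is in the Appendix.

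## 2. Conditional copula process with discrete responses

A *grid* is a point $G=(u_1,\dots,u_a,v_1,\dots,v_b)$ of the open set
$$\mathbb G=\{0<u_1<\dots<u_a<1,\ \ 0<v_1<\dots<v_b<1\}.$$
Its *nodes* are the points $z_{ij}=(u_i,v_j)$, and its $i$th *row* consists of $z_{i1},\dots,z_{ib}$. For a function $f$ on the square, $f[G]\in\mathbb R^{ab}$ lists its values at the nodes. If $G(x)$ is the grid of the conditional margins, (2) reads $H(x)=C_x[G(x)]$.

The *rank* of a family $(C_x)$ is the dimension of its affine span. When $x\mapsto C_x$ is continuous, this is the rank of the covariance operator of $C_X$. The normalizations in (1) play no role below, so we write a family of rank $K\geq 1$ as
$$C_x=C^\circ+\Phi\alpha(x),\qquad \Phi=(\varphi_1,\dots,\varphi_K).$$
A grid is *nondegenerate* if the $ab\times K$ matrix $\Phi[G]$ has rank $K$. In that case we set
$$N_G=I-\Phi[G]\Phi[G]^+,$$
where $^+$ denotes the Moore–Penrose inverse. Let $\mathcal X^*$ be the set of $x\in(0,1)^p$ for which $G(x)$ is nondegenerate.

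Smooth means $C^\infty$. Let $\mathcal E$ be the space of smooth functions on $[0,1]^2$ that vanish on the boundary. The space $\mathcal M$ of *smooth models* consists of the quadruples $(C^\circ,\Phi,\alpha,G)$ such that:

- $C^\circ-uv\in\mathcal E$ and $\Phi\in\mathcal E^K$;
- the maps $\alpha:\mathcal X\to\mathbb R^K$ and $G:\mathcal X\to\mathbb G$ are smooth;
- the family $(C_x)$ has rank $K$, and $\partial_u\partial_vC_x>0$ on $[0,1]^2$ for every $x$.

With the $C^\infty$ topology, $\mathcal M$ is an open subset of an affine Fréchet space, hence a Baire space. A property is *generic* if it holds on a countable intersection of open dense sets.

**Definition.** A model in $\mathcal M$ is *identified* if the following holds. Let $(C'_x)$ be any family of copulas of rank at most $K$, smooth on $(0,1)^2$ and continuous in $x$, with $C'_x[G(x)]=H(x)$ for all $x$. Then $C'_x=C_x$ on $S$ for every $x$.

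No larger subset of the open square is possible, because a small element of $\mathcal E$ supported off $S$ can be added to $C^\circ$.

The next lemma supplies the perturbations of $\Phi$ that we need.

**Lemma 2.1.**

(a) A nonzero polynomial in finitely many Taylor coefficients of $\Phi$, at distinct points of $(0,1)^2$, is nonzero on an open dense subset of $\mathcal E^K$.

(b) Let $z_1(t),\dots,z_m(t)$ be distinct points of $(0,1)^2$ depending smoothly on $t$ in a closed ball of $\mathbb R^q$. Let $Z\subset\mathbb R^{mK}$ be semialgebraic of codimension greater than $q$. For $\Phi$ in an open dense set, $(\Phi(z_l(t)))_{l\le m}\notin Z$ for every $t$.

(c) If $K<ab$ and $G(\cdot)$ is smooth, then $\mathcal X^*$ is connected for a dense set of $\Phi$.

**Proof.** Let $\mathcal P$ consist of $u(1-u)v(1-v)$ times the $K$-tuples of polynomials of degree at most $d$. For $d$ large, Hermite interpolation shows that $\mathcal P$ realizes arbitrary Taylor coefficients, up to a given order, at any given number of distinct interior points. This proves (a).

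For (b), replace $Z$ by its closure, which has the same dimension. The condition is then open. The map $(t,\Psi)\mapsto((\Phi+\Psi)(z_l(t)))_l$, with $\Psi\in\mathcal P$, is a submersion. The preimage of $Z$ is therefore a finite union of manifolds of dimension less than $\dim\mathcal P$, and its projection to $\mathcal P$ is null. This gives density.

For (c), the $ab\times K$ matrices of rank less than $K$ form finitely many submanifolds of codimension at least $ab-K+1\ge2$. By parametric transversality, $x\mapsto(\Phi+\Psi)[G(x)]$ is transverse to them for almost every $\Psi\in\mathcal P$. Their preimages then have codimension at least two, so they do not disconnect $(0,1)^p$. $\Box$

## 3. Identification of the conditional copula

A smooth function is *flat* at a point if its Taylor series there is zero. Let $\mathcal A$ be the algebra of functions on $\mathbb G\times\mathbb R^K$ generated by the smooth functions of two coordinates. The first lemma says that a relation from $\mathcal A$ which holds along a generic model must hold to infinite order in all directions.

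**Lemma 3.1.** Let $p\ge3$. A generic smooth map $g:\mathcal X\to\mathbb G\times\mathbb R^K$ has the following property. If $\Delta\in\mathcal A$ and $\Delta\circ g=0$ on an open set $O\subset(0,1)^p$, then $\Delta$ is flat at every point of $g(O)$.

**Proof.** Put $m=a+b+K$. Each $\Delta\in\mathcal A$ can be written, for some $J$, as
$$\Delta(y)=\sum_{l=1}^J\ \prod_{i<j}f_{lij}(y_i,y_j).$$
Fix $J$, an index $\iota\le m$ and a rational point $x_0\in(0,1)^p$. Suppose that $\Delta\circ g=0$ near $x_0$ and $\partial_\iota\Delta(g(x_0))\ne0$.

Differentiate the identity up to order $\ell$ and solve recursively. This expresses the $\binom{\ell+p}{p}-1$ derivatives of $g_\iota$ at $x_0$, of orders $1,\dots,\ell$, as fixed rational functions. Their arguments are the corresponding derivatives of the other components of $g$, together with $J\binom m2\binom{\ell+2}{2}$ Taylor coefficients of the $f_{lij}$. Their denominators are powers of $\partial_\iota\Delta(g(x_0))$.

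Since $p\ge3$, we can choose $\ell$ such that
$$\binom{\ell+p}{p}-1>J\binom m2\binom{\ell+2}{2}.$$
The derivatives of $g$ at $x_0$ of orders $1,\dots,\ell$ are then rational functions of fewer variables than their number. So they satisfy a nonzero polynomial relation, which depends on $\Delta$ only through $J$ and $\iota$. The maps $g$ that violate this relation form an open dense set. Intersect these sets over all $(J,\iota,x_0)$.

For $g$ in the intersection, $\Delta\circ g=0$ on $O$ implies $(\nabla\Delta)\circ g=0$ at the rational points of $O$, and hence on $O$. Since $\mathcal A$ is closed under differentiation, induction finishes the proof. $\Box$

The second lemma shows that the coefficients of a function with respect to a generic $\Phi$ cannot drift as the grid moves.

**Lemma 3.2.** Let $a,b\ge2$ and $K<ab$. There is a nonzero polynomial $\Pi$, in finitely many Taylor coefficients of $\Phi$ at the nodes of a grid $G_0$, with the following property. If $\Pi\ne0$, if $f$ and $c$ are smooth, and if $G\mapsto f[G]-\Phi[G]c(G)$ is flat at $G_0$, then $\nabla c(G_0)=0$.

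**Proof.** Move $u_1$ by $s$ and $u_2$ by $t$, and keep the other coordinates fixed. The $b\times K$ blocks of $\Phi[G]$ belonging to the rows of the grid have the form $A_1(s),A_2(t),A_3,\dots,A_a$. Take Taylor expansions in the ring $R=\mathbb R[s,t]/(s^{b^2},t^{b^2})$. Flatness implies that $c\in R^K$ satisfies
$$A_1c\ \text{ is free of }t,\qquad A_2c\ \text{ is free of }s,\qquad A_ic\ \text{ is constant for }i\ge3.\tag{3}$$
This is a finite linear system, and all constant vectors solve it. They are the only solutions exactly when some minor of the appropriate order is nonzero. The coefficients of the $A_i$ are distinct Taylor coefficients of $\Phi$. It therefore suffices to find one choice of the $A_i$ for which (3) has only constant solutions. We may take $K=ab-1$, because deleting columns preserves this property.

Write $c=(\xi,\zeta,c^3,\dots,c^a)$ with $\xi\in R^{b-1}$ and $\zeta,c^i\in R^b$. Let $n_{jl}$, for $j\le b$ and $l\le b-1$, enumerate $1,\dots,b(b-1)$. Define
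$$A_1c=\Big(\xi,\ \sum_{j=1}^b s^{j-1}\zeta_j\Big),\qquad (A_2c)_j=\zeta_j-\sum_{l=1}^{b-1}t^{n_{jl}}\xi_l,\qquad A_ic=c^i\quad(i\ge3).$$
For a solution of (3), the $c^i$ are constant, $\xi=\xi(s)$, and
$$\zeta_j=\sum_lt^{n_{jl}}\xi_l(s)+\zeta_j^0(t).$$
The coefficient of $t^{n_{jl}}$ in $\sum_{j'}s^{j'-1}\zeta_{j'}$ must vanish. Hence $s^{j-1}\xi_l(s)$ has degree less than $b$ in $R$. The case $j=1$ gives $\deg\xi_l<b$. Since $2b-2<b^2$, the case $j=b$ then shows that $\xi_l$ is constant. Now $\zeta$ depends only on $t$, and $\sum_js^{j-1}\zeta_j(t)$ is free of $t$. So $\zeta$ is constant too.

We have found a nonzero polynomial whose nonvanishing gives $\partial_{u_1}c=\partial_{u_2}c=0$ at $G_0$. The same argument applies to every pair of $u$-coordinates and, by symmetry, to every pair of $v$-coordinates. Let $\Pi$ be the product of these polynomials. $\Box$

**Theorem 3.1.** Let $a,b,p,K\ge1$. A generic model in $\mathcal M$ is identified if and only if
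$$p\ge3,\qquad \min(a,b)\ge2,\qquad K<ab.\tag{4}$$
If (4) fails, there is a nonempty open set of unidentified models.

**Proof.** *Sufficiency.* Under (4), a generic model has three properties.

- The map $g=(G,\alpha)$ satisfies the conclusion of Lemma 3.1.
- Every rational $x_0\in(0,1)^p$ belongs to $\mathcal X^*$, and $\Pi\ne0$ at $G(x_0)$. For each $x_0$ this condition is open, and it is dense by Lemma 2.1(a).
- The open set $\mathcal X^*$ is connected. Indeed, the existence of a path in $\mathcal X^*$ between two given rational points is an open condition, and it is dense by Lemma 2.1(a) and (c).

Fix such a model. Let $C'_x=C'^\circ+\Phi'\alpha'(x)$ be a competing family, where $\Phi'$ is completed to $K$ columns by zeros if necessary. The points of $\mathcal X^*$ near which $\Phi'[G(x)]$ has constant rank form an open dense set $O$.

Take a rational $x_0\in O$ and put $G_0=G(x_0)$. Let $k$ be the rank of $\Phi'[G_0]$, and let $\Psi$ consist of $k$ columns of $\Phi'$ that are independent on $G_0$. Consider the minors of order $k+1$ of
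$$\big(\Psi[G],\ (C^\circ-C'^\circ+\Phi\alpha)[G]\big)$$
as functions of the free variables $(G,\alpha)$. They belong to $\mathcal A$. They vanish at $g(x)$ for $x$ near $x_0$, because $C'_x[G(x)]=C_x[G(x)]$. By Lemma 3.1 they are flat at $g(x_0)$. They are affine in $\alpha$, so each of their $K+1$ coefficients is flat at $G_0$.

Write $\equiv$ for equality of Taylor series at $G_0$. Cramer's rule, applied to an invertible $k\times k$ submatrix of $\Psi[G]$, gives smooth maps $\Lambda$ and $\gamma$ such that
$$\Phi[G]\equiv\Psi[G]\Lambda(G),\qquad (C^\circ-C'^\circ)[G]\equiv\Psi[G]\gamma(G).\tag{5}$$
Since $\Phi[G_0]$ has rank $K$, we get $k=K$ and $\Psi=\Phi'$, and $\Lambda(G_0)$ is invertible.

Now fix $x_*\in\mathcal X^*$ and put $f=C'_{x_*}-C_{x_*}$. On nondegenerate grids define $c(G)=\Phi[G]^+f[G]$. By (5), $f[G]\equiv\Phi[G]\tilde c(G)$ for some smooth $\tilde c$. Multiplying by $\Phi[G]^+$ shows that $\tilde c\equiv c$. Lemma 3.2 therefore gives
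$$f[G(x_0)]=\Phi[G(x_0)]\,c(G(x_0)),\qquad \nabla c(G(x_0))=0.$$
The points $x_0$ are dense and $\mathcal X^*$ is connected. Hence $c(G(x))$ is a constant $c_*$ on $\mathcal X^*$, and by continuity $f=\Phi c_*$ on $S$. Finally, $f[G(x_*)]=0$ and $G(x_*)$ is nondegenerate, so $c_*=0$. Thus $C'_{x_*}=C_{x_*}$ on $S$. Continuity in $x_*$ extends this to all of $\mathcal X$.

*Necessity.* Suppose first that $K\ge ab$. Consider the models for which $G(\cdot)$ is nonconstant and $\Phi[G(x)]$ has rank $ab$ for all $x$. They form an open set, which is nonempty because $G(\cdot)$ can be nearly constant. As $S$ is infinite, some $\psi\in\mathcal E$ is not a linear combination of the $\varphi_k$ on $S$. For small $\varepsilon\neq0$,
$$C'_x=C_x+\varepsilon\big(\psi-\Phi\,\Phi[G(x)]^+\psi[G(x)]\big)$$
is a smooth family of copulas of rank at most $K$. It satisfies (2) and differs from $C_x$ on $S$.

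For the other two cases, assume the open dense condition that $\varphi_1$ is not identically zero on $S$. Suppose that a smooth function $\omega$ on the square takes one common value $\omega_x$ at all nodes of $G(x)$, and that $x\mapsto\omega_x$ is nonconstant. Then
$$C'_x=C_x+\varepsilon(\omega-\omega_x)\varphi_1\tag{6}$$
shows in the same way that the model is unidentified.

If $b=1$ and $v_1(\cdot)$ is nonconstant, take $\omega(u,v)=v$. The case $a=1$ is symmetric.

If $p\le2$, consider the models whose node maps $z_{ij}:\mathcal X\to(0,1)^2$ are embeddings with disjoint images. They form an open set. It is nonempty, as shown by $u_i(x)=u_i^0+\varepsilon x_1$ and $v_j(x)=v_j^0+\varepsilon x_p$. For these models, the prescription $\omega(z_{ij}(x))=x_1$ extends smoothly to the square. $\Box$

**Remark 3.1.** Under (4), the law of the data generically determines the partial copula on $S$ and the covariance function of $C_X$ on $S\times S$. By (5), it also determines $K$, as the least rank of a smooth family satisfying (2).

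**Remark 3.2.** Genericity cannot be dropped. Let $F$ be the logistic distribution function and let $v_j(x)=F(j-\mu(x))$ with $\mu$ nonconstant. This is an ordered logit margin with equally spaced cut-points. Construction (6) applies with $\omega=\sin(2\pi F^{-1}(v))$, cut off near the boundary of the square.

## 4. Stability of the identification

Estimation requires a quantitative form of uniqueness. From now on, the family $C_x=C^\circ+\Phi\alpha(x)$ need not belong to $\mathcal M$. We take $a,b\ge2$ and make two hypotheses.

**(H.1)** There are a connected open set $\Theta\subset\mathbb R^{q_1}\times\mathbb R^{q_2}$ and a smooth family of grids
$$G_\vartheta=\big(U_1(\theta),\dots,U_a(\theta),V_1(\eta),\dots,V_b(\eta)\big),\qquad \vartheta=(\theta,\eta)\in\Theta.$$
At every point, the gradients of the $U_i$ are pairwise linearly independent, and so are those of the $V_j$. On some open set $\mathcal X_0\subset(0,1)^p$ we have $G(x)=G_{\kappa(x)}$, where $\kappa$ is a continuous open map from $\mathcal X_0$ onto $\Theta$.

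**(H.2)** The map $\alpha$ is continuous, and none of the sets $\alpha(\kappa^{-1}(\vartheta))$ lies in an affine hyperplane of $\mathbb R^K$.

The gradient condition holds in the following standard cases.

- *Unrestricted margins*, where $\Theta\subset\mathbb G$ and $G_\vartheta=\vartheta$.
- *Location–scale ordinal margins* $U_i=F((t_i-\mu)/\sigma)$, with $F$ smooth and $F'>0$. The gradient in $(\mu,\sigma)$ is a nonzero multiple of $(\sigma,t_i-\mu)$.
- *Negative binomial margins* with both parameters free and with the values $y\ge a$ grouped. The derivative of the log-likelihood in a nonzero direction is $\gamma_0+\gamma_1y+\gamma_2(\log\Gamma)'(y+r)$, where $r$ is the size parameter and $(\gamma_1,\gamma_2)\ne0$. If this direction annihilated two of the $U_i$, the function would have mean zero on three consecutive blocks of integers, and hence three real zeros. Strict concavity of $(\log\Gamma)'$ excludes this.

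For counts, $a$ and $b$ can be chosen as large as desired, so the condition $K<ab$ excludes no finite rank.

With two-parameter margins, five covariates suffice for both hypotheses. For instance, let $\kappa$ depend on $x_1,\dots,x_4$, and let $\alpha_k(x)$ be $\varepsilon x_5^k$ plus a continuous function of $x_1,\dots,x_4$. The copula may thus depend on every covariate that moves the margins.

Let $S_\Theta$ be the set of all nodes of the grids $G_\vartheta$. It is open and may equal $(0,1)^2$. Write $\|\cdot\|_Q$ for the supremum norm on $Q$. For a compact set $D\subset\Theta$ whose grids are all nondegenerate, put
$$d_D(f)=\max_{\vartheta\in D}\big|N_{G_\vartheta}f[G_\vartheta]\big|.$$
We call $\Phi$ *stable* if, for every compact $Q\subset S_\Theta$, there are such a nonempty set $D$ and a constant $L$ with
$$\min_{c\in\mathbb R^K}\|f-\Phi c\|_Q\le L\,d_D(f)\qquad\text{for all continuous }f.\tag{7}$$
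Below, the value of $L$ may change from line to line.

**Proposition 4.1.** Fix a family of grids as in (H.1).

(a) If $K<ab$, a generic $\Phi\in\mathcal E^K$ is stable.

(b) If the margins are unrestricted and $K<\min(a,b)$, every system of $K$ linearly independent real-analytic functions on $(0,1)^2$ is stable.

In both cases, nondegenerate grids are dense in $\Theta$.

**Proof.** Part (a) is proved in the Appendix. For (b), take a closed box in $\Theta$ with nonempty interior. After one row and one column of a grid are deleted, there remain $K$ nodes in distinct rows and columns. These nodes vary independently, so the determinant of $\Phi$ at them is a nonzero analytic function. The box therefore contains a grid $G^*$ on which $\Phi$ keeps rank $K$ after every such deletion.

Let $z=(u,v)$ be the $(i,j)$ node of any grid in the box. Form $G'$ from $G^*$ by replacing $u_i^*,v_j^*$ with $u,v$. All such grids form a compact set $D$ of nondegenerate grids. Put $c(G)=\Phi[G]^+f[G]$. Comparing the nodes common to $G'$ and $G^*$ gives $|c(G')-c(G^*)|\le L\,d_D(f)$. Hence
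$$|f(z)-\Phi(z)c(G^*)|\le L\,d_D(f).$$
Two boxes with overlapping interiors share a nondegenerate grid. So their vectors $c(G^*)$ differ by at most $L\,d_D(f)$, where $D$ is now the union of the two sets. Connectedness of $\Theta$ and compactness of $Q$ give (7). $\Box$

Part (b) needs no genericity. It covers covariate-dependent mixtures of at most $\min(a,b)$ unknown analytic copulas.

Put $\mathcal X_0^*=\mathcal X_0\cap\mathcal X^*$. Since $\kappa$ is open, this set is open and dense in $\mathcal X_0$ in both cases of the proposition. For any family of copulas $C'=(C'_x)$, define
$$\delta(C')=\sup_{x\in\mathcal X}\max_{i,j}\big|C'_x(u_i(x),v_j(x))-H_{ij}(x)\big|.$$

**Theorem 4.1.** Assume (H.1) and (H.2), and let $\Phi$ be stable. Let $B\subset\mathcal X_0^*$ and $Q\subset S_\Theta$ be compact. There are constants $L,\delta_0>0$ such that every family of copulas $C'$ of rank at most $K$ satisfies
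$$\sup_{x\in B}\|C'_x-C_x\|_Q\le L\,\delta(C'),$$
and every family of rank less than $K$ satisfies $\delta(C')\ge\delta_0$. No regularity of $C'$ is required.

**Proof.** Enlarge $Q$ so that it contains the nodes of $G(x)$ for all $x\in B$, and take $D$ from (7). Write $\delta=\delta(C')$. Since copulas are bounded, it suffices to treat small $\delta$.

For $\vartheta\in D$, hypothesis (H.2) gives points $x^0,\dots,x^K\in\kappa^{-1}(\vartheta)$ for which the matrix
$$\Xi=\big(\alpha(x^k)-\alpha(x^0)\big)_{1\le k\le K}$$
is invertible. Because $\kappa$ is open, nearby fibres contain points close to these. By compactness of $D$, the points can therefore be chosen with $\|\Xi^{-1}\|\le L$. Set
$$\Phi'=\big(C'_{x^k}-C'_{x^0}\big)_{1\le k\le K}\ \Xi^{-1}.\tag{8}$$
The same formula with $C$ in place of $C'$ gives $\Phi$. So $\Phi'[G_\vartheta]=\Phi[G_\vartheta]+O(\delta)$, uniformly on $D$.

For $\delta$ below some $\delta_0$, the smallest singular value of $\Phi'[G_\vartheta]$ is thus bounded away from zero. In particular $C'$ has rank $K$, and for any $x$ we can write $C'_x=C'_{x^0}+\Phi'\gamma$. Evaluating on $G_\vartheta$ shows that $|\gamma|\le L$. Consequently,
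$$(C'_x-C_x)[G_\vartheta]=\Phi[G_\vartheta]\big(\alpha(x^0)-\alpha(x)+\gamma\big)+O(\delta).$$
This proves $d_D(C'_x-C_x)\le L\delta$. By (7), $\|C'_x-C_x-\Phi c\|_Q\le L\delta$ for some $c$ depending on $x$. For $x\in B$, evaluating on $G(x)$ gives $|\Phi[G(x)]c|\le L\delta$, and hence $|c|\le L\delta$. $\Box$

The constants depend on $\alpha$ only through the bound on $\Xi^{-1}$. They can therefore be kept fixed under small uniform perturbations of $\alpha$.

## 5. Consistency and weak convergence of the estimator

We observe $n$ independent copies of $(X,Y_1,Y_2)$ and add one hypothesis.

**(H.3)** The covariate has a continuous positive density $f_X$ on $\mathcal X$. The functions $u_i,v_j,H_{ij}$ are Hölder of a known order $\beta>0$.

Put $r_n=(\log n/n)^{\beta/(2\beta+p)}$. The functions $u_i,v_j,H_{ij}$ are regression functions of indicators. They admit $[0,1]$-valued estimators $\tilde u_i,\tilde v_j,\tilde H_{ij}$ whose maximal error on $\mathcal X$ is $O_P(r_n)$, uniformly over Hölder balls [2, 12]. Define
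$$\delta_n(C')=\sup_x\max_{i,j}\big|C'_x(\tilde u_i(x),\tilde v_j(x))-\tilde H_{ij}(x)\big|,\qquad m_k=\inf_{\operatorname{rank}C'\le k}\delta_n(C').$$
Let $\hat K$ be the least $k$ with $m_k\le r_n\log n$, or zero if there is none. Let $\hat C$ be a family of copulas of rank at most $\hat K$ with
$$\delta_n(\hat C)\le m_{\hat K}+1/n.$$
This estimator uses no knowledge of $K$, $\Phi$, $\Theta$ or $\kappa$. We make no claim about its computational cost. Probabilities are outer probabilities where necessary.

**Proposition 5.1.** Assume (H.1)–(H.3), and let $\Phi$ be stable. Then $\mathbb P(\hat K=K)\to1$, and for all compact $B\subset\mathcal X_0^*$ and $Q\subset S_\Theta$,
$$\sup_{x\in B}\|\hat C_x-C_x\|_Q=O_P(r_n).\tag{9}$$

**Proof.** Copulas are 1-Lipschitz in each argument, so $\sup_{C'}|\delta_n(C')-\delta(C')|=O_P(r_n)$. Since $\delta(C)=0$, we have $m_K=O_P(r_n)$. Theorem 4.1 gives $m_{K-1}\ge\delta_0-O_P(r_n)$. Hence $\hat K=K$ with probability tending to one, and $\delta(\hat C)=O_P(r_n)$. Theorem 4.1 now yields (9). $\Box$

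**Proposition 5.2.** Suppose in addition that the model belongs to $\mathcal M$, that $B$ has nonempty interior, and that $\|\varphi_1\|_Q>0$. Let $\mathcal N$ be the class of models obtained by adding to $\alpha_1$ a function supported in $B$, of $\beta$-Hölder norm at most a sufficiently small $\varepsilon>0$. Then (9) holds uniformly on $\mathcal N$, and for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\tilde C}\ \sup_{\mathcal N}\ \mathbb P\Big(\sup_{x\in B}\|\tilde C_x-C_x\|_Q\ge c\,r_n\Big)>0.$$
The lower bound holds even if $C^\circ$, $\Phi$ and the margins are known, and latent pairs with conditional law $C_{X_i}$ are observed.

**Proof.** For small $\varepsilon$, the copula densities in $\mathcal N$ are bounded away from zero. Hypothesis (H.2) persists because $\kappa(B)$ is compact. The constants of Theorem 4.1 are common to the class, which gives uniformity in (9).

Let $\chi$ be a smooth bump function. Add to $\alpha_1$, one at a time, the functions
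$$\varepsilon' r_n\,\chi\big((x-x^l)/r_n^{1/\beta}\big),\qquad l=1,\dots,M,$$
with disjoint supports in $B$, where $M\asymp r_n^{-p/\beta}$. For small $\varepsilon'$ these models belong to $\mathcal N$. They and the original model are pairwise separated by a multiple of $r_n$. With the latent pairs observed, each has Kullback–Leibler divergence from the original model at most
$$L\varepsilon'^2\,n\,r_n^{2+p/\beta}=L\varepsilon'^2\log n.$$
For small $\varepsilon'$ this is below $(\log M)/10$. Fano's bound [13, Theorem 2.5] then says that any estimator errs by at least half the separation, with probability bounded away from zero, under one of these models. $\Box$

We turn to the limit law at a fixed $x\in\mathcal X_0^*$. Let $\check G$ and $\check H$ be the local polynomial estimators of $G(x)$ and $H(x)$ of degree $\lceil\beta\rceil-1$. Use a bounded, compactly supported density as kernel, and a bandwidth $h$ such that
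$$nh^p\to\infty,\qquad nh^pr_n^2\to0.\tag{10}$$
Let $\check C_x$ minimize $|f[\check G]-\check H|$ over the functions $f$ in the affine span of the family $\hat C$.

Let $k_*$ be the equivalent kernel of the local polynomial fit, and put $\tau^2=\int k_*^2/f_X(x)$. Let $\mathbb B$ be the centred Gaussian process with covariance $C_x(z\wedge z')-C_x(z)C_x(z')$. At the nodes of $G(x)$, define
$$Z_{ij}=\mathbb B(u_i,v_j)-\partial_uC_x(u_i,v_j)\,\mathbb B(u_i,1)-\partial_vC_x(u_i,v_j)\,\mathbb B(1,v_j).$$

**Theorem 5.1.** Assume the conditions of Proposition 5.1 and (10), and let $C_x$ be differentiable at the nodes of $G(x)$. For every compact $Q\subset S_\Theta$,
$$\sqrt{nh^p}\,(\check C_x-C_x)\ \xrightarrow{d}\ \mathbb W_x=\tau\,\Phi\,\Phi[G(x)]^+Z\qquad\text{in }\ell^\infty(Q).$$
The limit is a centred Gaussian process with covariance function
$$\operatorname{Cov}\big(\mathbb W_x(z),\mathbb W_x(z')\big)=\tau^2\,\Phi(z)\,\Phi[G(x)]^+\operatorname{Cov}(Z)\,\big(\Phi[G(x)]^+\big)^{\top}\Phi(z')^{\top}.$$

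**Proof.** Condition (10) implies $h^\beta=o(r_n)$, so the bias of $(\check G,\check H)$ is negligible. The local polynomial weights $w_{ni}$ satisfy $nh^p\sum_iw_{ni}^2\to\tau^2$ in probability and $\max_i|w_{ni}|=O_P(1/(nh^p))$. Lindeberg's theorem, conditionally on the covariates, and the delta method give
$$\sqrt{nh^p}\,\big(\check H-C_x[\check G]\big)\xrightarrow{d}\tau Z.\tag{11}$$

Enlarge $Q$ so that the nodes of $G(x)$ lie in its interior. Define $\hat\Phi$ by (8), with $C'=\hat C$ and with fixed points $x^k$ in the fibre of $\kappa(x)$. These points belong to $\mathcal X_0^*$, so Proposition 5.1 gives
$$\|\hat\Phi-\Phi\|_Q+\|\hat C_x-C_x\|_Q=O_P(r_n).$$
With probability tending to one, the affine span of $\hat C$ is $\hat C_x+\hat\Phi\,\mathbb R^K$ and $\hat\Phi[\check G]$ has rank $K$. On that event,
$$\check C_x=\hat C_x+\hat\Phi\,\hat\Phi[\check G]^+\big(\check H-\hat C_x[\check G]\big).$$
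Therefore, uniformly on $Q$,
$$\check C_x-C_x=\big(\Phi\,\Phi[G(x)]^++o_P(1)\big)\big(\check H-C_x[\check G]\big)+O_P(r_n).$$
The result follows from (10) and (11). $\Box$

## Appendix

We prove Proposition 4.1(a). The plan is to establish (7) near one grid and then to propagate it through $\Theta$. Throughout, $K<ab$ and $q=q_1+q_2$.

Let $E_i:\mathbb R^b\to\mathbb R^{ab}$ place a vector in the $i$th row of a grid, with zeros elsewhere. Row $i$ of $G$ is *good* if the block $A=E_i^\top\Phi[G]$ satisfies $\dim\ker A<(a-1)b$. Grids $G^1,\dots,G^b$ with a common $i$th row *determine* that row if the system
$$\Phi[G^l]c^l=E_iy,\qquad l=1,\dots,b,$$
in $(y,c^1,\dots,c^b)$ has only the zero solution. Equivalently, the grids are nondegenerate and, for some $L$,
$$|y|\le L\sum_l|N_{G^l}E_iy|\qquad\text{for all }y\in\mathbb R^b.\tag{12}$$

**Lemma A.1.** For generic $\Phi$, the following statements hold for all $(\theta,\eta)\in\Theta$ and all $i,j$.

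(i) There are points $\eta'$ arbitrarily close to $\eta$, with $V_j(\eta')=V_j(\eta)$, such that row $i$ of $G_{(\theta,\eta')}$ is good.

(ii) If row $i$ of $G_{(\theta,\eta)}$ is good, it is determined by grids $G_{(\theta^l,\eta)}$ with $U_i(\theta^l)=U_i(\theta)$ and with the $\theta^l$ arbitrarily close to $\theta$.

The same holds with rows and columns exchanged.

**Proof.** We begin with (ii). Fix a good block $A$ and a vector $y\ne0$. The subspace $\{c:Ac\in\mathbb Ry\}$ has dimension at most $(a-1)b$. So the values of $\Phi$ on the other rows can be chosen to form a matrix that is injective on it. For this choice, the grid is nondegenerate and $N_GE_iy\ne0$.

Choose such values successively for $b$ grids, each time taking $y$ in the common kernel of the earlier matrices $N_{G^l}E_i$ if that kernel is nonzero. The resulting grids determine the row. Thus, for each good $A$, failure to determine the row is a proper algebraic condition on the remaining values of $\Phi$.

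By (H.1), near each point there is a smooth vector field in $\theta$ along which $U_i$ is constant and every other $U_{i'}$ is strictly monotone. Cover $\Theta$ by countably many small closed balls, each with such a field on a neighbourhood. Follow the flow for the times $1/n,\dots,(q+1)b/n$. For large $n$, this gives $q+1$ sets of $b$ grids, any two of which share only row $i$.

The condition that this row is good and that all $q+1$ sets fail to determine it is semialgebraic, of codimension at least $q+1$. Lemma 2.1(b) excludes it on the whole ball for an open dense set of $\Phi$. Intersecting over the balls, over $i$ and over large $n$ proves (ii).

For (i), use in the same way a flow in $\eta$ that preserves $V_j$. It gives $q+1$ versions of row $i$ that share only the node $z=z_{ij}$. Given $\Phi(z)$, failure to be good is a proper algebraic condition on the other values in either of two cases:

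- if $\Phi(z)\ne0$, because rank $\min(b,K)$ is attainable and $\max(K-b,0)<(a-1)b$;
- if $K\le2$, because positive rank is attainable and $K-1<(a-1)b$.

When $K\ge3$, Lemma 2.1(b) shows that a generic $\Phi$ has no zero in the open square. The same codimension argument therefore proves (i). The statements for columns follow by symmetry. $\Box$

In particular, nondegenerate grids are dense in $\Theta$ for generic $\Phi$.

**Lemma A.2.** Fix $\vartheta_0=(\theta_0,\eta_0)\in\Theta$. For every $\Phi$ in an open dense set, (7) holds for some compact neighbourhood $Q_0$ of the nodes of $G_{\vartheta_0}$.

**Proof.** *Step 1: a domain for $\theta$.* Restrict $\theta$ to a small disc around $\theta_0$, in a plane on which the gradients of the $U_i$ remain pairwise independent. Put
$$I_i=\{t:|t-U_i(\theta_0)|\le\varepsilon|\nabla U_i(\theta_0)|\},\qquad P=\{\theta:U_i(\theta)\in I_i\text{ for all }i\}.$$
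After centring and rescaling by $1/\varepsilon$, these constraints converge in $C^1$ to $|e_i\cdot\theta|\le1$, where the $e_i$ are pairwise nonparallel unit vectors. For $|t|\le1$, the point $te_i$ satisfies all the other constraints strictly.

Hence, for small $\varepsilon$, the $I_i$ are disjoint and each $P_{i,t}=P\cap\{U_i=t\}$, $t\in I_i$, is an arc of positive length. Every other $U_{i'}$ has nonzero derivative along this arc, so its endpoints depend continuously on $t$. If $t$ is interior to $I_i$, the arc meets the interior of $P$.

Start from a system $\Phi$ for which $G_{\vartheta_0}$ is nondegenerate with all rows good, and for which Lemma A.1(ii) holds for the restricted family. Such systems are dense. Write $G_\theta=G_{(\theta,\eta_0)}$ and $N_\theta=N_{G_\theta}$. Take $\varepsilon$ so small that every $G_\theta$ with $\theta\in P$ is nondegenerate with all rows good.

*Step 2: an operator with closed range.* Let $\mathcal H=\bigoplus_iL^2(I_i;\mathbb R^b)$. We regard a continuous function $f$ on the square as the element of $\mathcal H$ with components $F_i(t)=(f(t,V_j(\eta_0)))_j$. Define $T:\mathcal H\to L^2(P;\mathbb R^{ab})$ by
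$$TF=\sum_iT_iF_i,\qquad (T_iF_i)(\theta)=N_\theta E_iF_i(U_i(\theta)).$$
By the coarea formula, $T_i^*T_i$ is multiplication by the continuous matrix
$$M_i(t)=\int_{P_{i,t}}E_i^\top N_\theta E_i\,\frac{d\ell}{|\nabla U_i|},$$
where $d\ell$ is arc length. This matrix is positive definite, by Lemma A.1(ii) applied at an interior point of the arc.

Let $i'\ne i$ and let $\chi$ be continuous on $P$. Parametrizing $P_{i,t}$ by $U_{i'}$ shows that $T_i^*\chi T_{i'}$ is an integral operator with bounded kernel. It is compact on $L^2$, and it maps $L^2$ boundedly into the continuous functions. Moreover,
$$M_iF_i=T_i^*TF-\sum_{i'\ne i}T_i^*T_{i'}F_{i'}.\tag{13}$$
Thus $T^*T$ is an invertible operator plus a compact one. So $T$ has closed range and finite-dimensional kernel, and by (13) the elements of its kernel are continuous.

*Step 3: the kernel is spanned by $\Phi$.* Nondegeneracy, goodness and positivity of the $M_i$ persist on any sufficiently small neighbourhood $\mathcal O$ of $\Phi$. The operator $T$ depends norm-continuously on $\Phi$, so $\dim\ker T$ is upper semicontinuous. Replace $\mathcal O$ by its open subset on which this dimension is least. There, the projection onto $\ker T$ is a spectral projection of $T^*T$ and varies continuously.

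By Lemma 2.1(a), shrink $\mathcal O$ further so that, for each $j\in\{1,2\}$, the functions $\varphi_k(\cdot,V_j(\eta_0))$ are linearly independent on $I_1$. Now choose $\Phi\in\mathcal O$ that again satisfies Lemma A.1(ii) for the restricted family.

Let $F\in\ker T$. Then $\sum_iE_iF_i(U_i(\theta))=\Phi[G_\theta]c(\theta)$ with $c$ continuous. We show that each component $c_k$ is constant.

Replace $\varphi_k$ by $\varphi_k+s\psi$, where $\psi\in\mathcal E$. The perturbed kernels contain elements $F^s\to F$ as $s\to0$, and their coefficients $c^s$ converge to $c$ in $L^2(P)$. We have
$$\sum_iE_iF_i^s(U_i(\theta))=\Phi[G_\theta]c^s(\theta)+s\,c_k^s(\theta)\,\psi[G_\theta].$$
Applying the unperturbed $N_\theta$ gives $TF^s/s=c_k^s\,T\psi\to c_k\,T\psi$. The range of $T$ is closed and the restrictions of the functions $\psi$ are dense in $\mathcal H$. Therefore
$$c_k\cdot\operatorname{Ran}T\subset\operatorname{Ran}T.\tag{14}$$

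Fix $i$ and $y\in\mathbb R^b$, and let $\rho_n$ be the Rademacher functions on $I_i$. By (14), $c_kT_i(\rho_ny)=TF^n$ for a unique $F^n\perp\ker T$. This element is a bounded linear image of $\rho_ny$, so it tends weakly to zero.

For $i'\ne i$, apply $T_{i'}^*$ to this equation. The compactness in Step 2 gives $F^n_{i'}\to0$ in norm. Hence $c_kT_i(\rho_ny)-T_iF_i^n\to0$. Multiplying by the sign $\rho_n(U_i(\theta))$ yields
$$c_kT_iy-T_i(\rho_nF_i^n)\to0.$$
The range of $T_i$ is closed, so it contains $c_kT_iy$. Letting $y$ run through a basis, we obtain a $b\times b$ matrix function $\Lambda$ such that
$$c_k(\theta)N_\theta E_i=N_\theta E_i\,\Lambda(U_i(\theta))\qquad\text{almost everywhere on }P.$$

For almost every $t$, this identity holds on the whole arc $P_{i,t}$, by continuity along the arc. So $c_k(\theta)$ is an eigenvalue of $\Lambda(t)$ wherever $N_\theta E_i\ne0$. By Lemma A.1(ii), such points are dense in the arc. The continuous function $c_k$ thus takes finitely many values on the arc and is constant there. By continuity, it is constant on every arc.

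It follows that $c_k$ is both a function of $U_1$ and a function of $U_2$. Since $(U_1,U_2)$ are coordinates near interior points of $P$, the first of these functions is locally constant in the interior of $I_1$. So $c_k$ is constant.

We conclude that $\dim\ker T=K$ for this $\Phi$, and hence for every $\Phi\in\mathcal O$. The union of the sets $\mathcal O$ obtained in this way is open and dense.

*Step 4: the uniform bound.* Let $\Phi\in\mathcal O$. Build the operator $T$ with $\eta$ in place of $\eta_0$, where $\eta$ lies in a small closed ball $J$ around $\eta_0$. This operator is norm-continuous in $\eta$, and its kernel always contains the $K$-dimensional span of $\Phi$. The spectral gap of $T^*T$ above this span is therefore uniform on $J$.

With $D=P\times J$, it follows that $\|f-\Phi c(\eta)\|_{\mathcal H}\le L\,d_D(f)$ for some vector $c(\eta)$, the restrictions now being taken at $\eta$. Identity (13) improves this to
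$$|f-\Phi c(\eta)|\le L\,d_D(f)\qquad\text{on }\ \bigcup_{i,j}I_i\times\{V_j(\eta)\}.$$

If $V_j(\eta)=V_j(\eta')$ for $j=1$ or $j=2$, linear independence on $I_1$ gives $|c(\eta)-c(\eta')|\le L\,d_D(f)$. The map $(V_1,V_2)$ is a submersion. So for each $\eta$ close enough to $\eta_0$, there is $\eta'\in J$ with $V_1(\eta')=V_1(\eta)$ and $V_2(\eta')=V_2(\eta_0)$. We may therefore replace $c(\eta)$ by $c(\eta_0)$ in the last display, which proves the lemma. $\Box$

**Proof of Proposition 4.1(a).** Let $\Phi$ satisfy Lemmas A.1 and A.2. Call a point of the square *controlled* if it has a neighbourhood $O$ such that
$$\|f\|_O\le L\big(\|f\|_{Q_0}+d_D(f)\big)\qquad\text{for all continuous }f,$$
for some $L$ and some compact set $D\subset\Theta$ of nondegenerate grids. Let $\Omega$ be the set of $\vartheta$ for which all nodes of $G_\vartheta$ are controlled. It is open and contains $\vartheta_0$.

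We first claim that $\vartheta\in\Omega$ whenever all rows of $G_\vartheta$ except possibly row $i$ are controlled. Take a node $z$ of row $i$. By Lemma A.1(i) and (ii), there are grids arbitrarily close to $G_\vartheta$ that determine a common row containing $z$. Their other rows are controlled.

The functions $U_i$ and $V_j$ are submersions. Hence every point near $z$ lies on the common row of a nearby set of grids, for which (12) holds with a uniform constant. Let $y$ list the values of $f$ on that row. Each $|N_{G^l}E_iy|$ is at most $|N_{G^l}f[G^l]|$ plus the norm of the values of $f$ on the other rows. So (12) shows that $z$ is controlled, and the claim follows.

Next let $O_1\times O_2\subset\Theta$ be a product of open balls, and fix $\eta\in O_2$. Suppose that the section $\{\theta\in O_1:(\theta,\eta)\in\Omega\}$ is neither empty nor all of $O_1$. Then it contains an open ball with a boundary point $\theta\in O_1$ outside the section.

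By (H.1), at most one gradient $\nabla U_i(\theta)$ is normal to this ball. For each other index $i'$, the level set of $U_{i'}$ through $\theta$ enters the ball, so row $i'$ of $G_{(\theta,\eta)}$ is controlled. The claim gives $(\theta,\eta)\in\Omega$, a contradiction.

The same argument applies with $\theta$ and $\eta$ exchanged. Thus every product of balls in $\Theta$ that meets $\Omega$ lies in $\Omega$. Since $\Theta$ is connected, $\Omega=\Theta$.

Finally, cover a compact $Q\subset S_\Theta$ by finitely many of the neighbourhoods in the definition of controlled points. Apply their bounds to $f-\Phi c$, with $c$ given by Lemma A.2. Since $d_D(f-\Phi c)=d_D(f)$, this proves (7). $\Box$
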